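\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\err}{\operatorname{err}}

\title{Community estimation under node-removal privacy:\\ A two-thirds law in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under node differential privacy, consistent community estimation requires $\epsilon\to\infty$. Marchis, D'souza, Fl\'idr and Loh asked what happens when adjacent graphs differ by the removal of a node, and whether lower bounds on $\epsilon$ can depend on the degree $d$. We study node removal with the outputs compared on the nodes that both graphs contain, a form of joint differential privacy. Consider a balanced stochastic block model with a fixed number $k$ of communities and an invertible mean matrix, either unweighted or with weights of bounded second moment. For $2\log n\le\log(1/\delta)\le d/\log^3d$, we show that the optimal privacy parameter is
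\[
\epsilon\asymp\left(\frac{\log(1/\delta)}{d}\right)^{2/3}.
\]
A polynomial-time algorithm recovers the communities exactly at this level. With a smaller order of $\epsilon$, no algorithm attains any fixed misclassification rate below $1/k$. Pure privacy behaves differently. If two communities have the same internal distribution, it requires $\epsilon=\Omega(1)$, however large the degree is. In the unweighted symmetric two-community model with $d\ge C\log n$, an exponential-time mechanism is consistent with constant $\epsilon$, so this bound is also tight.
\end{abstract}

\section{Introduction}

Rewiring one node of a graph can move it from one community to another. A node-private algorithm that publishes all community labels must therefore randomize each of them. Marchis, D'souza, Fl\'idr and Loh~\cite{MDFL} made this obstruction precise for the stochastic block model (SBM): consistent estimation is possible only if the privacy parameter $\epsilon$ diverges.

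They left two questions that motivate this paper. The first is whether a lower bound on $\epsilon$ can depend on the degree $d$, which appears in their upper bounds but not in their lower bounds. The second is how the problem changes if adjacent graphs are obtained by deleting a node instead of rewiring it.

A deleted node has no label, so it is natural to compare the two outputs on the nodes that remain. We call the resulting notion \emph{removal privacy}. It describes a curator who tells each participant their own community, and promises that what everyone else is told, taken together, would have been nearly the same had that participant been absent. This is weaker than node privacy, and the obstruction above disappears. What remains is that the label of each node has to be inferred from its roughly $d$ neighbors, whose presence must be hidden. Deleting the neighbors of one node gives the bound $\epsilon\gtrsim1/d$. We show that the true requirement is polynomially larger.

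\subsection{Main contributions}

Write $L=\log(1/\delta)$. Our main result is that $\epsilon\asymp(L/d)^{2/3}$ is necessary and sufficient when $2\log n\le L\le d/\log^3d$ (Corollary~\ref{cor:main}). It applies to balanced SBMs with a fixed number $k$ of communities and an invertible mean matrix, with or without edge weights of bounded second moment. For $\delta=n^{-2}$, it covers all degrees $d\gtrsim\log n\,(\log\log n)^3$. The upper bound gives exact recovery in polynomial time. The lower bound holds for every fixed error rate below $1/k$, so for two communities it applies to any constant advantage over random guessing. It holds even if the weight of each edge reveals the communities of both endpoints.

The exponent has a short explanation. A private algorithm cannot reliably notice fewer than about $s=L/\epsilon$ unusual nodes. Suppose that these nodes each look typical, but draw their neighbors from one pool of $d$ nodes. Labeling them amounts to answering $s$ counting queries about $d$ people, which requires $d\gtrsim\sqrt{sL}/\epsilon$. This rearranges to $\epsilon^3\gtrsim L^2/d^2$.

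We also show that pure privacy does not permit a vanishing $\epsilon$ when two communities have the same internal distribution (Theorem~\ref{thm:purelower}). In the unweighted symmetric two-community model with $d\ge C\log n$, a constant $\epsilon$ suffices for consistency, by an exponential-time mechanism (Theorem~\ref{thm:pureupper}). The condition $\epsilon\to\infty$ of~\cite{MDFL} thus becomes $\epsilon\asymp1$ in that model under pure removal privacy.

\subsection{Related work}

The closest papers concern rewiring. Klopp and Zadik~\cite{KZ} showed that $\epsilon\asymp\log n$ governs exact recovery with polynomially small failure probability. Marchis, Klopp, Loh and Zadik~\cite{MKLZ} attained this scale in polynomial time with high probability. They also showed that the privacy parameter must still diverge under approximate and concentrated privacy, and asked about other notions. Edge-private recovery is studied in~\cite{Chen,CEKKL}, among other papers. We know of no earlier published bounds for SBMs under removal privacy.

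The definition is an instance of the joint differential privacy of Kearns, Pai, Roth and Ullman~\cite{KPRU}, and an edge-level version appears in~\cite{EMPTZ}. Aden-Ali et al.~\cite{ASSSU} impose the same condition on graph projections under the name of distributional node stability.

Our first algorithm uses propose-test-release~\cite{DL}, applied to node privacy in~\cite{JSW}, and the scheme of spectral clustering~\cite{LR} followed by local refinement~\cite{GMZZ}. Its rounding step follows the idea of Dagan and Kur~\cite{DK} that very light noise tails save a logarithmic factor. Our second algorithm is an exponential mechanism~\cite{MT}, and one of its two terms is a bounded-degree extension in the style of~\cite{KNRS}. The main lower bound uses fingerprinting~\cite{Tardos,BUV} and the grouping device of Steinke and Ullman~\cite{SU}. Its main new step forces accuracy on graphs far from the SBM. The pure lower bound adapts the classical triangle of pairwise consistent marginals with no joint law~\cite{Vor}.

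\subsection{Organization}

Section~\ref{sec:setup} gives the model and the privacy definition. Sections~\ref{sec:approx} and~\ref{sec:pure} present the two algorithms, Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendices.

\subsection{Notation}

We write $\sigma_i(M)$ for the $i$th largest singular value, $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, and $|M|_1$ for the sum of the absolute entries. Row $u$ of $M$ is $M_u$, and $M_T$ consists of the rows in $T$. The symbol $\odot$ is the entrywise product, and $[x]_a^b$ clips $x$ to $[a,b]$. Constants $c,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the fixed model parameters and, in the lower bounds, on the error rate $\xi$. All statements are for sufficiently large $n$.

\section{Background and problem setup}
\label{sec:setup}

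\subsection{Stochastic block models}

An assignment $\theta\in[k]^n$ is \emph{balanced} if each community has $n/k$ nodes. In $G\sim\mathrm{SBM}(\theta)$, each pair $\{u,w\}$ is independently an edge with probability $B_{\theta_u\theta_w}$. Each edge receives an independent real weight with law $\mathcal W_{\theta_u\theta_w}=\mathcal W_{\theta_w\theta_u}$. In the unweighted model all weights equal one. The first assumption below is in force throughout.

\begin{assumption}
\label{as:model}
The number $k\ge2$ is fixed, $B=a_nB_0$ for a fixed symmetric matrix $B_0$ with positive entries, and $d:=n\max_{i,j}B_{ij}\to\infty$.
\end{assumption}

\begin{assumption}
\label{as:ident}
The weights have second moments bounded by a constant, their matrix of means $B_w$ is fixed, and $B_0\odot B_w$ is invertible.
\end{assumption}

Let $\err(\hat\theta,\theta)$ be the fraction of misclassified nodes, minimized over permutations of the $k$ labels. This is half of the loss $\mathcal L$ in~\cite{MDFL}. A mechanism $\calM$ is \emph{$\xi$-accurate} if, for every balanced $\theta$ and $G\sim\mathrm{SBM}(\theta)$, we have $\Prob(\err(\calM(G),\theta)\le\xi)\ge1/2$.

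\subsection{Differential privacy}

A mechanism takes a weighted graph $G$ on any node set $V\subseteq[n]$ and returns a labeling in $[k]^V$. We call $G$ and $G-v$ \emph{adjacent}.

\begin{definition}
\label{def:removal}
A mechanism $\calM$ is \emph{$(\epsilon,\delta)$-removal DP} if, for all adjacent $G,G'$ (in either order) and every event $E$ determined by the labels of their common nodes,
\[
\Prob(\calM(G)\in E)\le e^\epsilon\,\Prob(\calM(G')\in E)+\delta .
\]
\end{definition}

\begin{remark}
The question in~\cite{MDFL} does not specify how outputs of different lengths are compared. One could instead have the mechanism label absent nodes as well, and compare all $n$ labels. Since a rewiring is a deletion followed by an insertion, that gives back node privacy up to a factor of two in $\epsilon$. Definition~\ref{def:removal} is the reading that leads to a different problem.
\end{remark}

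Suppose that $G$ and $G'$ become equal after a total of at most $\ell$ deletions, and that $E$ is determined by the labels of the remaining nodes. Iterating the definition gives
\begin{equation}
\label{eq:group}
\Prob(\calM(G)\in E)\le e^{\ell\epsilon}\bigl(\Prob(\calM(G')\in E)+\ell\delta\bigr).
\end{equation}

\section{Privacy from stable fixed points}
\label{sec:approx}

Our algorithm computes soft community memberships as the fixed point of a voting rule. It then tests privately that only $O(L/\epsilon)$ nodes are undecided. When this is so, deleting a node moves each undecided membership by $O(1/d)$ and leaves the others unchanged.

\subsection{Algorithm details}

Let $A_{uw}=[W_{uw}/b]_{-1}^1$, where $W_{uw}$ is the weight of $\{u,w\}$, or zero for a non-edge. In the SBM, $\E A_{uw}=\bar B_{\theta_u\theta_w}$ for $u\ne w$ and a $k\times k$ matrix $\bar B$. Clipping a weight at $\pm b$ changes its mean by $O(1/b)$. Under Assumption~\ref{as:ident}, we can therefore fix constants $b,\gamma>0$ with $\sigma_k(\frac nk\bar B)\ge3\gamma d$. The algorithm is given $n,k,d,b,\gamma$, and does not need $B_0$ itself.

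For a graph $G$ on $V$ and a matrix $X\in[0,1]^{V\times k}$, define
\begin{gather*}
\omega_u=\min\{1,2d/\deg(u)\},\qquad M_{uw}=\omega_u\omega_wA_{uw},\\
\Gamma(X)=\tfrac kn X^TMX,\qquad Y(X)=MX\,\Gamma(X)^{-1},\qquad \Psi(X)=[3Y(X)-1]_0^1 .
\end{gather*}
The last operation is entrywise, and $Y(X)=0$ if $\Gamma(X)$ is singular. The map $\Psi$ commutes with permutations of the columns. The \emph{defect} $R_G(X)$ is the least $r\ge0$ such that
\begin{enumerate}
\item[(i)] $\sigma_{k+1}(M)^2\le rd$ and $\sigma_k(\Gamma(X))\ge2\gamma d-r$;
\item[(ii)] at least $n-r$ rows of $Y(X)$ lie within $\ell_\infty$-distance $r/d$ of a standard basis vector.
\end{enumerate}
Finally, let $\psi$ be the odd function whose inverse on $[0,\infty)$ is
\[
t\longmapsto\frac12\left(\frac t{1+t}+\frac{\log(1+t)}{\log(1+L)}\right).
\]
In particular, $\psi(1)>L$. For $x\in[-1,1]^N$, let $P_x$ be the law of $N$ independent bits with log-odds $\psi(x_1),\dots,\psi(x_N)$.

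\begin{algo}
\label{alg}
The constants $\kappa$ and $C_*$ are those of Lemmas~\ref{lem:conv} and~\ref{lem:stab} below.
\begin{enumerate}
\item Let $U$ contain orthonormal eigenvectors of $M$ for the $k$ largest absolute eigenvalues. Cluster its rows by $2$-approximate $k$-means, for example by trying all $k$-tuples of rows as centers. Let $X^{(0)}$ be the membership matrix. (If $|V|\le k$, take $X^{(0)}=0$.)
\item Iterate $X^{(t+1)}=\Psi(X^{(t)})$. Let $X=X^{(\lceil3\log_2n\rceil)}$ and $Z(G)=\Psi(X)$.
\item Set $Q(G)=\min\{R_G(X),\kappa d\}$ if $|Z(G)-X|_1\le1$, and $Q(G)=\kappa d$ otherwise.
\item Let $s=4C_*L/\epsilon$. If $Q(G)+\mathrm{Lap}(2C_*/\epsilon)>s$, return independent uniform labels.
\item Otherwise draw a $V\times k$ array of bits from $P_{2Z(G)-1}$. Give node $u$ the label $j$ if its row is the $j$th basis vector, and a uniform label if its row is not a basis vector. Apply a uniform permutation of $[k]$ to the labels and return them.
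\end{enumerate}
\end{algo}

\subsection{Privacy and utility analysis}

The first lemma shows that the iteration finds any fixed point with small defect. The second compares adjacent graphs. Both hold for arbitrary inputs.

\begin{lemma}
\label{lem:conv}
Let $\kappa>0$ be a small enough constant. If $X^*=\Psi(X^*)$ and $R_G(X^*)\le2\kappa d$, then after a permutation of the columns of $X^*$ we have $\|X^{(t)}-X^*\|_F\le2^{-t}\sqrt n$ for all $t$.
\end{lemma}

\begin{lemma}
\label{lem:stab}
For small enough $\kappa$ there is a constant $C_*$ such that $|Q(G)-Q(G')|\le C_*$ for all adjacent $G,G'$. If also $Q(G)<\kappa d$, then after a permutation of columns, $Z(G)$ and $Z(G')$ differ in at most $Q(G)$ of their common rows, and by at most $C_*/d$ in each entry of those rows.
\end{lemma}

\begin{lemma}
\label{lem:round}
Suppose that $x,x'\in[-1,1]^N$ differ in at most $m$ coordinates, each by at most $\eta$. If $\alpha\ge1$ and $\alpha\eta\log(1+L)\le1/8$, then $\log\E_{P_x}[(P_x/P_{x'})^\alpha]\le Cm\alpha^2\eta^2$.
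\end{lemma}

These lemmas and the following theorem are proved in Appendix~\ref{app:approx}. Running time is measured with exact real arithmetic and exact eigendecompositions.

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{as:model} and~\ref{as:ident}, there is a constant $C_0$ such that the following holds. Let $2\log n\le L\le d/\log^3d$ and $\epsilon=C_0(L/d)^{2/3}$. Then Algorithm~\ref{alg} is $(\epsilon,\delta)$-removal DP and runs in polynomial time on every input. For every balanced $\theta$ and $G\sim\mathrm{SBM}(\theta)$, its output satisfies $\err(\hat\theta,\theta)=0$ with probability $1-O(1/n)$.
\end{theorem}

\section{A purely private mechanism}
\label{sec:pure}

In this section the graph is unweighted, the labels are $\pm1$, and $B_{11}=B_{22}=p>q=B_{12}$. We sample a labeling $\tau$ with probability proportional to $e^{-\beta(f_G(\tau)+g_G(\tau))}$, for a large constant $\beta$. The first term is
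\[
f_G(\tau)=\Bigl|\sum_u\tau_u\Bigr|+\frac1d\max\bigl\{|F|: F\text{ is a set of edges cut by }\tau\text{, of maximum degree at most }2d\bigr\}.
\]
It charges only a constant for each wrong label. The second term charges much more. This is compatible with removal privacy because a new node needs only \emph{one} cheap label.

Let $t=\lceil n(p+q)/4\rceil$. Put $\pi(i)=(d(i+1))^{-1/2}$ for integers $0\le i<d$, and $\pi(\lceil d\rceil)=0$. A \emph{certificate} for $\tau$ gives each node $u$ a load $\ell_u\in\{0,\dots,\lceil d\rceil\}$, a price $y_u$ in the range of $\pi$, and a set $S_u$ of at most $t$ neighbors with the same label as $u$. We require that
\begin{enumerate}
\item[(a)] each $u$ has fewer than $t$ neighbors $w$ with $\tau_w\ne\tau_u$ and $\pi(\ell_w)>y_u$;
\item[(b)] each $w$ satisfies $\sum_{u:\,w\in S_u}y_u\le\sum_{i<\ell_w}\pi(i)$.
\end{enumerate}
Maximal loads and zero prices always give a certificate. Let $g_G(\tau)$ be the minimum over certificates of
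\[
\sum_u\Bigl(\frac{\ell_u}d+y_u\,(t-|S_u|)\Bigr).
\]
The next result is proved in Appendix~\ref{app:pure}. We make no claim of efficient sampling.

\begin{theorem}
\label{thm:pureupper}
In the model of this section, suppose that $d\ge C\log n$, with $C$ and $\beta$ large enough constants. The mechanism is $(12\beta+\log2,\,0)$-removal DP. For every balanced $\theta$ and $G\sim\mathrm{SBM}(\theta)$, its error is at most $\exp(-d^{1/3})$ with probability $1-O(1/n)$.
\end{theorem}

\section{Lower bounds}
\label{sec:lower}

The two theorems of this section are proved in Appendix~\ref{app:lower}. They allow arbitrary weight laws and unlimited computation, and do not use Assumption~\ref{as:ident}.

\begin{theorem}
\label{thm:lower}
Fix $\xi\in[0,1/k)$ and let $0\le\delta\le d^{-2}$. Every $\xi$-accurate $(\epsilon,\delta)$-removal DP mechanism satisfies
\[
\epsilon\gtrsim\min\left\{\left(\frac{\log(1/\delta)}{d}\right)^{2/3},\ \frac1{\log^2d}\right\}.
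\]
\end{theorem}

The difficulty is that accuracy is assumed only for the SBM, and only with constant probability. A graph in which $L/\epsilon$ nodes share a pool of neighbors is far from that model. We build it by repeatedly doubling the number of such nodes, and use exchangeability to show that each doubling costs only about $\sqrt\epsilon$ in accuracy. Accuracy survives with probability at least a constant times $\delta^{1/5}$, which is enough for fingerprinting.

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the main result.

\begin{corollary}
\label{cor:main}
Suppose that Assumptions~\ref{as:model} and~\ref{as:ident} hold and that $2\log n\le\log(1/\delta)\le d/\log^3d$. For every fixed $\xi\in[0,1/k)$, the least $\epsilon$ that admits a $\xi$-accurate $(\epsilon,\delta)$-removal DP mechanism has order $(\log(1/\delta)/d)^{2/3}$. The same holds among polynomial-time mechanisms.
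\end{corollary}

For very small $\delta$, a symmetry of the model yields a stronger obstruction. We glue three block models into a triangle and exchange two communities along one side, so that no labeling fits all three sides.

\begin{theorem}
\label{thm:purelower}
Suppose that $B_{11}=B_{22}$ and $\mathcal W_{11}=\mathcal W_{22}$. Fix $\xi\in[0,1/k)$ and let $0\le\delta\le e^{-n}$. Every $\xi$-accurate $(\epsilon,\delta)$-removal DP mechanism satisfies $\epsilon\ge c$, where $c>0$ depends only on $k$ and $\xi$.
\end{theorem}

\section{Discussion}
\label{sec:disc}

In the range of Corollary~\ref{cor:main}, the order of the optimal $\epsilon$ is the same for constant error and for exact recovery, and informative weights do not lower it. Three gaps remain. For $d/\log^3d<\log(1/\delta)<n$, in the model of Theorem~\ref{thm:pureupper}, we place the optimal $\epsilon$ for consistency only between $c/\log^2d$ and $C$. We do not know whether Theorem~\ref{thm:purelower} holds without its symmetry assumption. Finally, it would be useful to implement the pure mechanism in polynomial time.

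\appendix

\section{Proofs for Section~\ref{sec:approx}}
\label{app:approx}

Constants in this appendix do not depend on $\kappa$ or $C_0$. A row of $Y(X)$ is \emph{settled} if it is within $\ell_\infty$-distance $0.1$ of a basis vector. The map $y\mapsto[3y-1]_0^1$ sends a settled row, and every vector within $0.2$ of it, to that basis vector. If $R_G(X)\le2\kappa d$ and $\kappa$ is small, then $\sigma_k(\Gamma(X))\ge\gamma d$ and at most $R_G(X)$ rows are unsettled.

\subsection{Perturbation bounds}

The entries of $M$ lie in $[-1,1]$ and its absolute row sums are at most $2d$, so $\|M\|\le2d$. Let $G'$ be equal or adjacent to $G$, and use primes for its quantities. Deleting a node multiplies each remaining $\omega_u$ by a factor in $[1,1+\frac1{2d}]$. On the common nodes, $M'-M$ therefore has absolute row sums and spectral norm at most $3$. Deleting a row or a column changes each squared singular value by at most $2d$, by Weyl's inequality for the Gram matrix. Hence
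\begin{equation}
\label{eq:sv}
|\sigma_{k+1}(M')^2-\sigma_{k+1}(M)^2|\le4d+12d=16d .
\end{equation}

Take $X$ on $G$ and $X'$ on $G'$. Write $\Gamma,Y$ and $\Gamma',Y'$ for their matrices, and suppose that $\sigma_k(\Gamma)\ge\gamma d$. The rows of $Y$ then have norm $O(1)$. If $\|\Gamma'-\Gamma\|\le\gamma d/2$, the identity
$Y'_u-Y_u=\bigl((M'X')_u-(MX)_u+Y_u(\Gamma-\Gamma')\bigr)\Gamma'^{-1}$ gives, for every common node $u$,
\begin{equation}
\label{eq:pert}
\|Y'_u-Y_u\|\le\frac Cd\Bigl(\|(M'X')_u-(MX)_u\|+\|\Gamma'-\Gamma\|\Bigr).
\end{equation}
Let $D$ be the sum of the absolute entries of $X'-X$ over the common rows. Accounting in turn for the extra node, the reweighting and the change in $X$, an entry of $MX$ changes by at most $1+3+D$. Likewise, an entry of $X^TMX$ changes by at most $4d+3n+4dD$. So for $D\le cd$,
\begin{equation}
\label{eq:l1}
\|\Gamma'-\Gamma\|\le C(1+D),\qquad \|Y'_u-Y_u\|\le C(1+D)/d .
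\end{equation}

\subsection{Proof of Lemma~\ref{lem:conv}}

\emph{The starting point.} Let $Y^*=Y(X^*)$, and let $\Theta$ be a membership matrix equal to $X^*$ on the settled rows. The bound on the defect gives
\[
\|X^*-\Theta\|_F+\|Y^*-\Theta\|_F=O(\sqrt{\kappa n}),\qquad
\|(I-UU^T)Y^*\|_F\le\frac{\sigma_{k+1}(M)\|X^*\|_F}{\gamma d}=O(\sqrt{\kappa n}).
\]
Also $\gamma d\le\|\Gamma(X^*)e_j\|\le\frac kn\sqrt{nk}\cdot2d\,\|X^*e_j\|$ for each $j$. For small $\kappa$, every class of $\Theta$ thus has at least $cn$ nodes.

Normalize the columns of $\Theta$ to obtain an orthonormal frame $\bar\Theta$. Then $\|(I-UU^T)\bar\Theta\|_F=O(\sqrt\kappa)$, so $\|U-\bar U\|_F=O(\sqrt\kappa)$ for $\bar U=\bar\Theta O$ and some orthogonal $O$. The matrix $\bar U$ has $k$ distinct rows. They have norm $O(n^{-1/2})$ and mutual distances at least $\sqrt{2/n}$.

Replace each row of $U$ by its $k$-means center to obtain $\hat U$. Since $\|\hat U-U\|_F^2\le2\|\bar U-U\|_F^2$, all but $O(\kappa n)$ nodes satisfy $\|\hat U_u-\bar U_u\|<(2n)^{-1/2}$. The $k$ open balls of this radius around the distinct rows of $\bar U$ are disjoint. Each contains a center, and hence exactly one. These nodes are therefore clustered according to $\Theta$. After permuting columns, $\|X^{(0)}-X^*\|_F^2\le C_1\kappa n\le n$.

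\emph{Contraction.} Let $X=X^*+E$ have entries in $[0,1]$, with $\|E\|_F^2\le C_1\kappa n$. Then $\|\Gamma(X)-\Gamma(X^*)\|\le Cd\|E\|_F/\sqrt n\le\gamma d/2$, so \eqref{eq:pert} gives
\begin{equation}
\label{eq:row}
\|Y(X)_u-Y^*_u\|\le C\bigl(\|(ME)_u\|/d+\|E\|_F/\sqrt n\bigr).
\end{equation}
In particular, $\|Y(X)-Y^*\|_F^2=O(\kappa n)$. Let $T$ be the set of rows on which $\Psi(X)$ and $X^*$ differ. Each such row is unsettled in $Y^*$ or has moved by more than $0.2$, so $|T|=O(\kappa n)$. It follows that
\[
\|M_T\|\le2d\,\|U_T\|_F+\sigma_{k+1}(M)\le2d\bigl(\|\bar U_T\|_F+\|U-\bar U\|_F\bigr)+\sigma_{k+1}(M)=O(\sqrt\kappa\,d).
\]
Summing the squares of \eqref{eq:row} over $T$ gives
\[
\|\Psi(X)-X^*\|_F\le C\bigl(\|M_T\|/d+\sqrt{|T|/n}\bigr)\|E\|_F\le\tfrac12\|E\|_F
\]
for small $\kappa$. The lemma follows by induction.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Suppose that $Q(G)<\kappa d$. The matrices $X$ and $Z=Z(G)$ of the algorithm then satisfy $|Z-X|_1\le1$ and $R_G(X)=Q(G)$. Let $S$ be the set of common nodes whose rows in $Y(X)$ are unsettled, so that $|S|\le Q(G)$. Call a node of $G'$ \emph{free} if it belongs to $S$ or is absent from $G$.

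Consider the cube of matrices $X'$ on $G'$ that equal $Z$ outside the free rows. On this cube $D\le1+k\kappa d$, so \eqref{eq:l1} applies and $\Psi'$ is continuous. By Brouwer's theorem, some $X'$ in the cube agrees with $\Psi'(X')$ on the free rows. For this matrix,
\[
D\le1+\sum_{u\in S}|\Psi'(X')_u-\Psi(X)_u|_1\le1+\frac{C|S|(1+D)}d\le1+\frac{1+D}2 .
\]
Thus $D\le3$, and every common row of $Y$ moves by $O(1/d)$. The settled rows are still clipped to the same basis vectors, so $X'=\Psi'(X')$ on all rows. By \eqref{eq:sv} and \eqref{eq:l1}, $R_{G'}(X')\le Q(G)+O(1)\le2\kappa d$.

Lemma~\ref{lem:conv} now applies to $G'$. Up to a permutation of columns, the final iterate $\tilde X$ on $G'$ and its image $\Psi'(\tilde X)$ are both within $1/2$ of $X'$ in $|\cdot|_1$. Hence $\tilde X$ passes the check in step 3. A second use of \eqref{eq:l1} shows that $R_{G'}(\tilde X)\le Q(G)+O(1)$, and that the common rows of $Y'(\tilde X)$ and $Y(X)$ differ by $O(1/d)$. This proves the claim about $Z$, as well as $Q(G')\le Q(G)+C_*$. The last inequality is trivial if $Q(G)=\kappa d$. Exchanging $G$ and $G'$ finishes the proof.\qed

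\subsection{Proof of Lemma~\ref{lem:round}}

By independence it suffices to treat one coordinate. Let $\nu=\log(1+L)$, $a=\psi(x)$ and $h=\psi(x)-\psi(x')$. Differentiating the inverse function gives
\[
\psi'\le2\min\{(1+|\psi|)^2,\ \nu(1+|\psi|)\}.
\]
So $\log(1+|\psi|)$ is $2\nu$-Lipschitz, and $1+|\psi|\le2(1+|a|)$ between $x$ and $x'$. Consequently,
\[
|h|\le8\eta(1+|a|)^2,\qquad \alpha|h|\le4\alpha\eta\nu(1+|a|)\le(1+|a|)/2 .
\]
With $\Phi(y)=\log(1+e^y)$, the quantity to be bounded is $\Phi(a+\alpha h)-(1+\alpha)\Phi(a)+\alpha\Phi(a-h)$. The first-order Taylor terms cancel, and $\Phi''(y)\le e^{-|y|}$. The quantity is therefore at most
\[
\alpha^2h^2e^{-|a|+\alpha|h|}\le64\,\alpha^2\eta^2(1+|a|)^4e^{(1-|a|)/2}\le C\alpha^2\eta^2 .
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Each step takes polynomial time. Since $L\le d/\log^3d$, the threshold $s=(4C_*/C_0)L^{1/3}d^{2/3}$ satisfies $s=o(d)$ and $\sqrt{dL}=o(s)$.

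\emph{Privacy.} Let $G,G'$ be adjacent. If both have $Q>2s$, each reaches step 5 with probability at most $\delta$. Otherwise each returns uniform labels, so the laws on the common nodes are within $\delta$ in total variation.

Suppose instead that one of the graphs has $Q\le2s<\kappa d$. By Lemma~\ref{lem:stab}, the inputs to step 5 differ on the common nodes in at most $m=2ks$ entries, each by at most $\eta=2C_*/d$. The permutation of columns does not matter, because the final labels are permuted at random. Take $\alpha=4L/\epsilon$. Then
\[
\alpha\eta\log(1+L)\lesssim\frac{(L/d)^{1/3}\log d}{C_0}\le\frac1{C_0},\qquad
m\alpha\eta^2\lesssim\frac{L^2}{\epsilon^2d^2}=\frac\epsilon{C_0^3}.
\]
For large $C_0$, Lemma~\ref{lem:round} and Markov's inequality show that the log-likelihood ratio exceeds $\epsilon/2$ with probability at most $e^{\alpha\epsilon/4-\alpha\epsilon/2}=\delta$. This holds in both directions, so step 5 is $(\epsilon/2,\delta)$-indistinguishable on the common nodes. The probability of each outcome of the Laplace test changes by a factor of at most $e^{\epsilon/2}$. Summing over the two outcomes gives $(\epsilon,\delta)$-removal DP.

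\emph{Utility.} Let $\Theta$ be the true membership matrix. We use Bernstein's inequality in the following form~\cite{Tropp}. A sum of independent centered symmetric $N\times N$ matrices, each of norm at most $2$, whose variance has norm at most $d$, has norm at least $y$ with probability at most $2N\exp(-y^2/(2d+4y/3))$. Apply it with $N=1$ and $N=n$, noting that $d/\log n\to\infty$. With probability $1-O(1/n)$, all degrees are at most $2d$, so that $M=A$, and
\[
\|A-\Theta\bar B\Theta^T\|+\max_{u,j}\bigl|(A\Theta-\tfrac nk\Theta\bar B)_{uj}\bigr|=O(\sqrt{d\log n}).
\]
On this event $\Gamma(\Theta)=\frac nk\bar B+O(\sqrt{d\log n})$ and $Y(\Theta)=\Theta+O(\sqrt{\log n/d})$, entrywise. Thus $\Theta$ is a fixed point with defect $O(\sqrt{d\log n})=o(s)$.

Lemma~\ref{lem:conv} and \eqref{eq:l1} give $Q(G)\le s/2$, and $Z(G)=\Theta$ up to a permutation. The test then fails with probability at most $\delta$. Since $\psi(1)>L$, some bit in step 5 is wrong with probability at most $nk\delta\le k/n$.\qed

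\section{Proofs for Section~\ref{sec:pure}}
\label{app:pure}

We prove the two parts of Theorem~\ref{thm:pureupper}.

\subsection{Privacy}

Let $\tau$ label $G$, and let $\tau'$ be its restriction to $G-v$. At most $2d$ edges of a feasible set $F$ meet $v$, so $|f_G(\tau)-f_{G-v}(\tau')|\le3$. Deleting $v$ from a certificate leaves a certificate. By (b), its cost rises by at most $\sum_i\pi(i)\le3$. Hence $g_{G-v}(\tau')\le g_G(\tau)+3$.

Conversely, take an optimal certificate for $\tau'$. For each sign $e$, let $y^e$ be the $t$th largest value of $\pi(\ell_w)$ among the neighbors $w$ of $v$ with label $e$, or zero if there are fewer than $t$. Choose $e$ with $y^e\ge y^{-e}$, and set $\tau_v=e$, $y_v=y^{-e}$ and $\ell_v=\lceil d\rceil$. If $y_v=0$, let $S_v$ be empty. Otherwise let $S_v$ consist of $t$ neighbors with label $e$ and $\pi(\ell_w)\ge y_v$, and raise each of their loads by one.

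Condition (b) is preserved, and (a) holds at $v$ by the choice of $y_v$. It holds at the other nodes because $\pi(\ell_v)=0$ and $\pi$ is decreasing. The cost rises by at most $(\lceil d\rceil+t)/d\le3$. Writing $w_G=e^{-\beta(f_G+g_G)}$, we obtain
\[
e^{-6\beta}\,w_{G-v}(\tau')\le\sum_{\tau_v=\pm1}w_G(\tau)\le2e^{6\beta}\,w_{G-v}(\tau').
\]
Summing over $\tau'$ gives the same bounds for the normalizing constants. The two laws of $\tau'$ thus differ by a factor of at most $2e^{12\beta}$.

\subsection{Utility}

Let $A$ be the adjacency matrix and $\Lambda=n(p-q)/10\asymp d$. For independent edges with probabilities at most $d/n$ and $d\ge\log n$, we have $\|A-\E A\|\le C\sqrt d$ with probability at least $1-1/n$~\cite[Theorem~5.2]{LR}. By Chernoff bounds, with probability $1-O(1/n)$, every node also has degree at most $2d$, at least $t+2\Lambda$ neighbors in its own community, and at most $t-2\Lambda$ in the other. We work on these events. For all sets $S,T$ they give
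\begin{equation}
\label{eq:mix}
\mathbf 1_S^TA\mathbf 1_T\le p|S||T|+C\sqrt{d|S||T|}.
\end{equation}
Zero loads and prices show that $g_G(\theta)=0$. Both costs are unchanged by $\tau\mapsto-\tau$. Let $\tau$ differ from $\theta$ on a set $S$ of size $1\le j\le n/2$, and put $h=\min\{d,n/j\}$. We claim that
\begin{equation}
\label{eq:gap}
f_G(\tau)+g_G(\tau)-f_G(\theta)\gtrsim jh^{1/3}.
\end{equation}

Fix a small constant $a>0$, and first let $j\ge an$, so that $h=O(1)$. The cut of $\tau$ has $(\mathbf 1^TA\mathbf 1-\tau^TA\tau)/4$ edges. By the spectral bound, it exceeds the cut of $\theta$ by at least
\[
\tfrac14(p-q)nj-\tfrac d4\Bigl|\sum_u\tau_u\Bigr|-Cn\sqrt d .
\]
Hence $f_G(\tau)-f_G(\theta)\gtrsim j$, which gives \eqref{eq:gap}.

Now let $j<an$. By \eqref{eq:mix}, $\mathbf 1_S^TA\mathbf 1_S\le\Lambda j/2$. The cut grows by at least $4\Lambda j-\Lambda j/2$, so $f_G(\tau)\ge f_G(\theta)$. At least $j/2$ nodes of $S$ have at most $\Lambda$ neighbors in $S$. Under $\tau$, each of these has at most $t-\Lambda$ agreeing and at least $t+\Lambda$ disagreeing neighbors. Set $i+1=\lceil dh^{-2/3}\rceil$, so that $\pi(i)\ge h^{1/3}/(2d)$, and take any certificate.
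\begin{itemize}
\item If at least $j/4$ of these nodes have $y_u\ge\pi(i)$, the cost is at least $j\Lambda\pi(i)/4\gtrsim jh^{1/3}$.
\item Otherwise, by (a), at least $j/4$ of them have more than $\Lambda$ neighbors in $T=\{w:\ell_w>i\}$. Then \eqref{eq:mix} gives $|T|\gtrsim\min\{n,jd\}=jh$, and the cost is at least $|T|(i+1)/d\gtrsim jh^{1/3}$.
\end{itemize}
This proves \eqref{eq:gap}. If $j\ge n\exp(-d^{1/3})$, then $\log(en/j)\le3h^{1/3}$. For large $\beta$, the probability of exactly $j$ errors is therefore at most $(en/j)^je^{-c\beta jh^{1/3}}\le(en/j)^{-3j}\le n^{-3}$. Summing over $j$ finishes the proof.\qed

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Symmetrization and two lemmas}

As in~\cite{MDFL}, we conjugate the mechanism by a uniform permutation of $[n]$. We also permute the $k$ output labels uniformly. Privacy and accuracy are preserved, and the mechanism now commutes in law with renaming the nodes.

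Fix a balanced $\theta$ with $\theta_1=1$ and $\theta_2=2$, and let $G\sim\mathrm{SBM}(\theta)$. Given an output, put $\tau_u=1$ if $u$ receives label $1$, and $\tau_u=-1$ otherwise. Let $F_0\in[-1,1]$ be half the difference between the averages of $\tau$ over communities $1$ and $2$. With probability at least $1/(2\,k!)$, the output on $G$ has at most $\xi n$ errors without relabeling, and then $F_0\ge1-k\xi$. Hence
\begin{equation}
\label{eq:rho}
\E_G F_0^2\ge10\rho,\qquad\text{where }\rho:=\frac{(1-k\xi)^2}{20\,k!}.
\end{equation}
Subscripts on $\E$ and $\Prob$ indicate the input graph. We apply \eqref{eq:group} to coupled random graphs by conditioning on them and averaging.

\begin{lemma}
\label{lem:swap}
Let $y,y'\in[-1,1]^m$ be random. Suppose that, for each $i$, their joint law is invariant under exchanging $y_i$ and $y_i'$. Then $\Prob(|\frac1m\sum_i(y_i-y'_i)|\ge\Delta)\le2e^{-m\Delta^2/8}$.
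\end{lemma}

\begin{proof}
Multiplying the differences by independent uniform signs preserves their law. Condition on $y,y'$ and apply Hoeffding's inequality.
\end{proof}

The next lemma is a discrete form of Tardos's arcsine construction~\cite{Tardos}. Part (ii) holds for every $z$, which lets us use it on events of small probability. For $z\in\{\pm1\}^K$, let $\chi(z)=\pm1$ if $z=\pm\mathbf 1$, and $\chi(z)=0$ otherwise.

\begin{lemma}
\label{lem:fp}
For $K\ge2$ there are a law $\mu$ on $\{\pm1\}^K$ and functions $\phi_1,\dots,\phi_K$ such that
\begin{enumerate}
\item[(i)] $\mu(\mathbf 1)=\mu(-\mathbf 1)=1/4$;
\item[(ii)] $\sum_i\phi_i(z)=4\chi(z)$ for every $z$;
\item[(iii)] $\E[\phi_i(z)\mid z_{-i}]=0$, $\ \E\phi_i^2\le22$ and $|\phi_i|\le2\pi\sqrt K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the number $j$ of positive coordinates have probabilities $\mu_0=\mu_K=1/4$ and $\mu_j\propto(j(K-j))^{-1/2}$ for $0<j<K$. Choose their positions uniformly. Since $\sum_{0<j<K}(j(K-j))^{-1/2}\le\pi$, we have $1/\mu_j\le2\pi\sqrt{j(K-j)}$ for $0<j<K$. Define
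\[
\phi_i(z)=\frac1{j\mu_j}\quad\text{if }z_i=1,\qquad \phi_i(z)=-\frac1{(K-j)\mu_j}\quad\text{if }z_i=-1 .
\]
Part (ii) and the bound on $|\phi_i|$ follow directly. The conditional mean vanishes because $(j+1)\binom K{j+1}=(K-j)\binom Kj$. Finally,
\[
\E\phi_i^2=\frac8{K^2}+\sum_{0<j<K}\frac1{\mu_j\,j(K-j)}\le2+2\pi^2\le22 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Increasing $\epsilon$ or $\delta$ weakens privacy. It therefore suffices to derive a contradiction when
\[
2\log d\le L\le d/\log^3d,\qquad \epsilon=c_0(L/d)^{2/3}\le c_0/\log^2d ,
\]
for a small constant $c_0>0$. Let $r_0\ge2$ be a large integer constant. Both constants depend only on $\rho$. Choose $K=\lceil20\epsilon d/L\rceil$, and choose $s=2^Jr_0$ with $L/(20\epsilon)<s\le L/(10\epsilon)$. Since $\epsilon d/L\ge c_0\log d\to\infty$, we have $K\le21\epsilon d/L$, and so
\begin{equation}
\label{eq:params}
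s,K\le d\le e^{L/2},\qquad \frac{2\epsilon d}K\le\frac L{10},\qquad \frac d{3K}\ge L,\qquad \frac s{K^2}\ge\frac L{8820\,c_0^3}.
\end{equation}

\paragraph{Step 1: Nodes that share their neighbors.}
Let $p=d/n$. Independently of $G$ and of one another, place each $w\in[n]$ in at most one of the sets $N_1,\dots,N_K$, choosing each set with probability $p/K$. For each $u\le s$, draw an independent $z^u\sim\mu$.

Given these choices, draw independent \emph{replacement edges} as follows. For $u\le s$ and $w\in N_i$, let $a=1$ if $z^u_i=1$ and $a=2$ otherwise. With probability $B_{a\theta_w}/p$, create a replacement edge from $u$ to $w$, with weight drawn from $\mathcal W_{a\theta_w}$.

For $r\le s$, form $H_r$ from $G$ by deleting all edges that meet $[r]$ and inserting the replacement edges from $[r]$ to $[n]\setminus[r]$. These graphs have three properties.
\begin{enumerate}
\item[(P1)] For $u\le r$, given $z^u=\mathbf 1$, the restriction of $H_r$ to $\{u\}\cup([n]\setminus[r])$ is a block model in which $u$ belongs to community $1$. Given $z^u=-\mathbf 1$, the same holds with community $2$.
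\item[(P2)] The joint law of $H_r$ and $z^1,\dots,z^r$ is invariant under permutations of $[r]$.
\item[(P3)] $H_r$ and $H_{2r}$ become equal when the nodes $r+1,\dots,2r$ are deleted from both.
\end{enumerate}
Define the score $\zeta_r=\frac1r\sum_{u\le r}\tau_u\chi(z^u)$.

\paragraph{Step 2: Accuracy on a constant number of nodes.}
Define $F$ like $F_0$, but using only the nodes outside $[r_0]$. Then $|F-F_0|=O(1/n)$. By \eqref{eq:group}, deleting at most $r_0$ nodes changes the law of the remaining labels by $o(1)$ in total variation. Using (P1) and Lemma~\ref{lem:fp}(i), we obtain for each $u\le r_0$ that
\[
\E_{H_{r_0}}[\tau_u\chi(z^u)F]=\tfrac14\,\E_G[(\tau_1-\tau_2)F_0]+o(1)=\tfrac12\,\E_GF_0^2+o(1).
\]
The second equality holds because the output on $G$ is exchangeable within each community. By \eqref{eq:rho}, $\E_{H_{r_0}}|\zeta_{r_0}|\ge4\rho$. Since $|\zeta_{r_0}|\le1$, it follows that $\Prob_{H_{r_0}}(|\zeta_{r_0}|\ge2\rho)\ge2\rho$.

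\paragraph{Step 3: Doubling.}
Put $r_j=2^jr_0$, and define
\[
\Delta_j=\sqrt{8\epsilon+\frac{2\log(2^{j+3}/\rho)}{r_j}},\qquad
\rho_j=2\rho-\sum_{i<j}\Delta_i,\qquad
b_j=e^{2\epsilon r_j}\,\Prob_{H_{r_j}}(|\zeta_{r_j}|\ge\rho_j).
\]
Since $J\le\log_2d$ and $\epsilon\le c_0/\log^2d$, a small $c_0$ and a large $r_0$ ensure that
\[
\sum_{j<J}\Delta_j\le J\sqrt{8\epsilon}+r_0^{-1/2}\sum_{j\ge0}\sqrt{2^{1-j}\log(2^{j+3}/\rho)}\le\rho .
\]
Thus $\rho_J\ge\rho$.

Fix $j<J$ and write $r=r_j$. By (P2), Lemma~\ref{lem:swap} applies on input $H_{2r}$, with node $u$ paired with node $u+r$. It gives $\Prob_{H_{2r}}(|\zeta_r-\zeta_{2r}|\ge\Delta_j)\le2e^{-r\Delta_j^2/2}$. By (P3) and \eqref{eq:group},
\[
\Prob_{H_r}(|\zeta_r|\ge\rho_j)\le e^{2\epsilon r}\Bigl(\Prob_{H_{2r}}(|\zeta_{2r}|\ge\rho_{j+1})+2e^{-r\Delta_j^2/2}+2r\delta\Bigr).
\]
Multiplying by $e^{2\epsilon r}$ yields $b_j\le b_{j+1}+2^{-j-2}\rho+2r_j\delta e^{2\epsilon s}$. Over $j<J$, the middle terms sum to at most $\rho/2$, and the last terms to at most $2s\delta e^{L/5}\le2e^{-0.3L}=o(1)$. As $b_0\ge2\rho$, we get $b_J\ge\rho$, and hence
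\begin{equation}
\label{eq:acc}
\Prob_{H_s}(|\zeta_s|\ge\rho)\ge\rho\,e^{-L/5}.
\end{equation}

\paragraph{Step 4: Tracing.}
Let $T_i=\sum_{u\le s}\tau_u\phi_i(z^u)$. By Lemma~\ref{lem:fp}(ii), $\sum_iT_i=4s\zeta_s$. On the event in \eqref{eq:acc}, some $i$ therefore has $|T_i|\ge4\rho s/K$.

Let $H^{(i)}$ be $H_s$ with the nodes of $N_i\setminus[s]$ deleted. This graph is generated without using $z^1_i,\dots,z^s_i$. Condition on the vectors $z^u_{-i}$ and on the output for $H^{(i)}$. The terms of $T_i$ are then independent and centered. For $\lambda=\pm\rho/(11K)$ we have $|\lambda\phi_i|\le1$, so the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
\E_{H^{(i)}}e^{\lambda T_i}\le\E\prod_{u\le s}\Bigl(1+\lambda^2\,\E[\phi_i(z^u)^2\mid z^u_{-i}]\Bigr)\le e^{22\lambda^2s}.
\]
By Markov's inequality and \eqref{eq:params}, for small enough $c_0$,
\[
\Prob_{H^{(i)}}(|T_i|\ge4\rho s/K)\le2\exp\Bigl(-\frac{2\rho^2s}{11K^2}\Bigr)\le2e^{-L}.
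\]
A Chernoff bound gives $\Prob(|N_i|>2d/K)\le e^{-d/(3K)}\le e^{-L}$. Outside this event, we apply \eqref{eq:group} to $H_s$ and $H^{(i)}$. A union bound over $i$ and \eqref{eq:params} then give
\[
\Prob_{H_s}(|\zeta_s|\ge\rho)\le Ke^{-L}+Ke^{L/10}\Bigl(2e^{-L}+\frac{2d}K\,\delta\Bigr)\le5d\,e^{-0.9L}\le5e^{-0.4L}.
\]
Since $L\to\infty$, this contradicts \eqref{eq:acc}.\qed

\subsection{Proof of Theorem~\ref{thm:purelower}}

Let $r=\lfloor n/(3k)\rfloor$. Choose disjoint sets $V_1,V_2,V_3$, each consisting of $r$ nodes of community $1$ and $r$ nodes of community $2$. Put $x_u=1$ on community $1$ and $x_u=-1$ on community $2$, and let $m_i=\frac1{2r}\sum_{u\in V_i}x_u\tau_u$. By exchangeability and \eqref{eq:rho}, $\E_G[m_1F_0]=\E_GF_0^2\ge10\rho$. Hence $\Prob_G(|m_1|\ge5\rho)\ge5\rho$.

Let $H$ be the restriction of $G$ to $V_1\cup V_2\cup V_3$, with the pairs between $V_1$ and $V_3$ redrawn as if the two communities were exchanged on $V_3$. The restrictions of $H$ to $V_1\cup V_2$ and to $V_2\cup V_3$ are block models with the original labels. Because $B_{11}=B_{22}$ and $\mathcal W_{11}=\mathcal W_{22}$, the restriction to $V_1\cup V_3$ is also a block model, with the labels on $V_3$ exchanged.

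Run the mechanism on one of these three restrictions. Match the nodes of its two parts so that matched nodes belong to the same community of that block model. Lemma~\ref{lem:swap} shows that the corresponding event among
\[
|m_1-m_2|\ge3\rho,\qquad |m_2-m_3|\ge3\rho,\qquad |m_3+m_1|\ge3\rho
\]
has probability at most $2e^{-2r\rho^2}$. By \eqref{eq:group}, each event has probability at most $e^{n\epsilon}(2e^{-2r\rho^2}+n\delta)$ on input $H$.

Now $2m_1=(m_1-m_2)+(m_2-m_3)+(m_3+m_1)$, so $|m_1|\ge5\rho$ implies one of the three events. The graphs $G$ and $H$ agree on $V_1$. A last use of \eqref{eq:group} gives
\[
5\rho\le e^{2n\epsilon}\bigl(\Prob_H(|m_1|\ge5\rho)+2n\delta\bigr)\le e^{3n\epsilon}\bigl(6e^{-2r\rho^2}+5n\delta\bigr).
\]
Since $\delta\le e^{-n}$, this forces $\epsilon\ge\rho^2/(5k)$ for large $n$.\qed

\begin{thebibliography}{99}
\small
\bibitem{ASSSU} I.~Aden-Ali, A.~Sealfon, A.~Smith, T.~Steinke and J.~Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.
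\bibitem{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{Chen} H.~Chen, V.~Cohen-Addad, T.~d'Orsi, A.~Epasto, J.~Imola, D.~Steurer and S.~Tiegel. Private estimation algorithms for stochastic block models and mixture models. \emph{NeurIPS}, 2023.
\bibitem{CEKKL} V.~Cohen-Addad, A.~Epasto, H.~Kaplan, H.~Koml\'os and S.~Lattanzi. An efficient private algorithm for community detection. arXiv:2606.14540, 2026.
\bibitem{DK} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. \emph{COLT}, 2022.
\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{EMPTZ} A.~Epasto, V.~Mirrokni, B.~Perozzi, A.~Tsitsulin and P.~Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. arXiv:2207.06944, 2022.
\bibitem{GMZZ} C.~Gao, Z.~Ma, A.~Y.~Zhang and H.~H.~Zhou. Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.}, 18, 2017.
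\bibitem{JSW} P.~Jain, A.~Smith and C.~Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. arXiv:2403.04630, 2024.
\bibitem{KNRS} S.~P.~Kasiviswanathan, K.~Nissim, S.~Raskhodnikova and A.~Smith. Analyzing graphs with node differential privacy. \emph{TCC}, 2013.
\bibitem{KPRU} M.~Kearns, M.~Pai, A.~Roth and J.~Ullman. Mechanism design in large games: Incentives and privacy. \emph{ITCS}, 2014.
\bibitem{KZ} O.~Klopp and I.~Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078, 2026.
\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43, 2015.
\bibitem{MDFL} L.~Marchis, E.~D'souza, T.~Fl\'idr and P.-L.~Loh. Node-private community estimation in stochastic block models: Tractable algorithms and lower bounds. arXiv:2605.15943, 2026.
\bibitem{MKLZ} L.~Marchis, O.~Klopp, P.-L.~Loh and I.~Zadik. Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441, 2026.
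\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 7, 2016.
\bibitem{Tardos} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{J. ACM}, 55, 2008.
\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{Vor} N.~N.~Vorob'ev. Consistent families of measures and their extensions. \emph{Theory Probab. Appl.}, 7, 1962.
\end{thebibliography}

\end{document}
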